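\documentclass[11pt]{article}
\usepackage{amssymb,mathtools,amsthm,enumerate,parskip,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\lep}{\leq^{+}}
\newcommand{\one}{\mathbf{1}}

\title{Merging Kobayashi compressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real $X$ is $f$-compressible, in the sense of Kobayashi, if a single oracle computes each $X\restr_n$ from its first $f(n)$ bits. We ask whether two compressions of one real, at computable non-decreasing unbounded rates $f$ and $g$, can be merged into a compression at rate $m=\min(f,g)$. Provided that $n-m(n)$ is unbounded above, we show that this can be done for all reals only when one rate is bounded by the other up to a constant. It follows that no measure of initial segment complexity characterizes Kobayashi compressibility. We also show that a rate $f$ with $n-f(n)$ unbounded above is determined, up to a constant, by the class of $f$-compressible reals.

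If $f$ and $g$ grow by at most one at each step and $\liminf f/g<1<\limsup f/g$, then compressions can always be merged at rate $m+\alpha\log m$ exactly when $\alpha>1$. If moreover the rates cross at every scale, the sufficient computable non-decreasing overheads $r(m)$ are those with $\sum_j2^{-r(j)}<\infty$. Finally we characterize the sets of rates that arise from a single real, and obtain a real with infinitely many incomparable minimal rates.
\end{abstract}

\section{Introduction}
Given two programs for a finite string, one keeps the shorter. The same can be done, one length at a time, with the initial segments of an infinite sequence. Hence the minimum of two upper bounds on initial segment complexity is again an upper bound. If the whole sequence has to be described by one infinite program, the matter is less clear, since each of two such programs may be the more economical one at infinitely many lengths. This note is about whether a third program can do as well as both.

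\subsection{Two compressions of the same real}
We use the following notion, which Barmpalias and Downey \cite{BD} related to algorithmic randomness.

\begin{defi}[Kobayashi \cite{Kob}]
A real $X$ is $f$-compressible if there are a real $Y$ and an oracle machine which, on each input $n$, outputs $X\restr_n$ after querying only $Y\restr_{f(n)}$. The class of $f$-compressible reals is denoted by $\Sc(f)$.
\end{defi}

Our question is for which $f,g$ we have
\begin{equation}\label{minlaw}
\Sc(f)\cap\Sc(g)=\Sc(\min(f,g)),
\end{equation}
and how much must be added to $\min(f,g)$ when this fails.

The examples in \cite{BD} are consistent with \eqref{minlaw}. A Martin-L\"of random real is $f$-compressible exactly when $n-f(n)$ is bounded above. By a theorem of Kobayashi, a computable non-decreasing $f$ suffices for all c.e.\ sets exactly when $\sum_n2^{-f(n)}<\infty$. Both conditions are preserved by minima. Nevertheless we will see that \eqref{minlaw} holds only for trivial reasons.

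\subsection{Rates of compression}
An \emph{order} is a computable non-decreasing unbounded function $f:\Nat\to\Nat$, normalized so that $f(0)=0$. We write $f\lep g$ if $f-g$ is bounded above, and $f=^+g$ if $|f-g|$ is bounded. Since finitely many bits of an oracle can be stored in the machine, $f\lep g$ implies $\Sc(f)\subseteq\Sc(g)$. An order $f$ is \emph{trivial} if $n\lep f(n)$, in which case $\Sc(f)$ contains every real. Logarithms are in base 2.

An order $p$ is \emph{Lipschitz} if $p(n+1)\leq p(n)+1$ for all $n$. The step from $n$ to $n+1$ is then \emph{rising} if $p(n+1)=p(n)+1$, and \emph{flat} otherwise. The largest Lipschitz order below an order $f$ is
\[
f^*(n)=\min_{t\leq n}\,\big(f(t)+n-t\big).
\]
Note that $n-f^*(n)=\max_{t\leq n}(t-f(t))$ and $f^*(n+1)=\min(f(n+1),f^*(n)+1)$. So $f$ is nontrivial if and only if $f^*$ has infinitely many flat steps, and in this case $f(n)=f^*(n)$ for infinitely many $n$.

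\begin{defi}[Entailment]
The orders $f_1,\dots,f_k$, where $k\geq1$, entail the order $h$ if $\Sc(f_1)\cap\dots\cap\Sc(f_k)\subseteq\Sc(h)$.
\end{defi}

\subsection{Previous work on uniform compression}
Balc\'azar, Gavald\`a and Hermo \cite{BGH} showed that reals of logarithmic initial segment complexity are $O(\log n)$-compressible. Barmpalias and Lewis-Pye \cite[Corollary 1.4]{BL} proved the much sharper fact that if an order $f$ bounds the prefix-free complexity $K(X\restr_n)$, then $X\in\Sc(f)$; see also Shen \cite{Shen}. In the other direction, it is observed in \cite{BD} that if $X\in\Sc(f)$, then $f$ bounds the monotone complexity $Km(X\restr_n)$ up to a constant. So $\Sc(f)$ lies between two classes which both obey the analogue of \eqref{minlaw}. These bounds do not decide \eqref{minlaw} itself. The notation $\Sc(f)$ is due to Habart, whose work is surveyed in \cite{BD}.

We borrow two ideas from the literature. The first is Levin's correspondence between reductions with use $f$ and semimeasures whose values at length $n$ are multiples of $2^{-f(n)}$, together with his method of rounding a semimeasure. Both are explained by Barmpalias and Shen \cite{BS}. Our Lemma \ref{trees} is a form of this correspondence, and Lemma \ref{upper} is a refinement of the rounding argument.

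The second idea is that a gambler who is subject to a minimum wager can be made to lose that amount whenever he bets. It appears in the study of integer-valued martingales by Bienvenu, Stephan and Teutsch \cite{BST}. Barmpalias, Lewis-Pye and Teutsch \cite{BLT} used it to show that, for computable non-decreasing $r$ with $\sum_n2^{-r(n)}=\infty$, some real is not computable from any Martin-L\"of random oracle with use $n+r(n)$. Their lower bound depends on the randomness of the oracle, as every real computes itself with use $n$. In our setting the oracle is arbitrary. Moreover the real that we construct must itself be compressible at each of the given rates, so our own strategies are subject to restrictions of the same kind as those of the opponent.

\subsection{Our results}
\subsubsection{Merging without overhead}
Let $m=\min_if_i$. It is not hard to see that every order entailed by $f_1,\dots,f_k$ is at least $m^*$, up to a constant. Our main result identifies all entailed orders which come within a constant of this bound infinitely often.

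\begin{thm}[No merging]\label{main}
Let $f_1,\dots,f_k,h$ be orders such that $m=\min_if_i$ is nontrivial and $\liminf_n\,(h(n)-m^*(n))<\infty$. The following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $f_1,\dots,f_k$ entail $h$;
\item $f_i\lep h$ for some $i$.
\end{enumerate}
\end{thm}

The hypothesis on $h$ is met by $h=m$. So for orders $f,g$ with nontrivial minimum, \emph{equation \eqref{minlaw} holds if and only if $f\lep g$ or $g\lep f$}. It does not matter how rarely the two rates cross, or how slowly they drift apart.

\begin{coro}[Rigidity]\label{rigid}
If $f_1,\dots,f_k,h$ are orders, $h$ is nontrivial and $\Sc(h)=\bigcap_i\Sc(f_i)$, then $h=^+f_i$ for some $i$. In particular, a nontrivial order $h$ is determined by $\Sc(h)$ up to an additive constant.
\end{coro}

This applies even to values $h(n)$ which are far larger than $n$, and which might seem to impose no constraint. Another consequence is that Kobayashi compressibility cannot be expressed as a bound on any measure of the complexity of strings, effective or not.

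\begin{coro}\label{noQ}
Let $Q$ be a real-valued function on strings such that $Q(X\restr_n)\lep f(n)$ whenever $f$ is an order and $X\in\Sc(f)$. Then for every nontrivial order $h$ there is a left-c.e.\ real $X\notin\Sc(h)$ with $Q(X\restr_n)\lep h(n)$.
\end{coro}

For $Q=Km$, this says that the converse of the observation from \cite{BD} fails at every nontrivial order.

Counterexamples to \eqref{minlaw} can also be written down explicitly. For $\xi\in(0,1)$ and $j\geq1$, let $B_j(\xi)$ consist of the first $2^j$ binary digits of $\xi$ if $j$ is odd, and of $\xi/\sqrt2$ if $j$ is even. Let $X_\xi$ be the concatenation $B_1(\xi)B_2(\xi)\cdots$.

\begin{prop}\label{explicit}
There are orders $f,g$ such that for almost every $\xi$ the real $X_\xi$ is in $\Sc(f)\cap\Sc(g)$ but not in $\Sc(\min(f,g))$.
\end{prop}

\subsubsection{The overhead required for merging}
If each rate infinitely often beats the other by a constant factor, the overhead is logarithmic and its critical coefficient is 1.

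\begin{thm}[Logarithmic overhead]\label{logthm}
Let $f,g$ be Lipschitz orders with $\liminf f/g<1<\limsup f/g$, let $m=\min(f,g)$ and let $\alpha\geq0$ be rational. The following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $f,g$ entail $m+\lfloor\alpha\log(m+1)\rfloor$;
\item $\alpha>1$.
\end{enumerate}
\end{thm}

Say that $f,g$ \emph{cross at every scale} if there are $\epsilon>0$ and an integer $L\geq2$ such that, for all large $j$, there are $a,b$ with
\[
m(a),m(b)\in[j,Lj],\qquad g(a)\geq(1+\epsilon)f(a),\qquad f(b)\geq(1+\epsilon)g(b).
\]
For example, let $f(n)=\lfloor n/2\rfloor$ and let $g(n)$ count the numbers in $[1,n]$ with an odd number of binary digits. For such pairs we obtain a criterion of the same form as Kobayashi's theorem on c.e.\ sets.

\begin{thm}[Exact overhead]\label{seriesthm}
Let $f,g$ be Lipschitz orders which cross at every scale, let $m=\min(f,g)$ and let $r:\Nat\to\Nat$ be computable and non-decreasing with $r(0)=0$. The following are equivalent:
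\begin{enumerate}[\hspace{0.5cm}(a)]
\item $f,g$ entail $m+r\circ m$;
\item $\sum_j2^{-r(j)}$ is finite.
\end{enumerate}
\end{thm}

In both theorems the new content is (a)$\to$(b), as the converse is within the scope of the coding methods of \cite{BL,BS}. In Section \ref{secupper} we show that neither the hypothesis on $h$ in Theorem \ref{main} nor the crossing hypothesis in Theorem \ref{seriesthm} can be omitted.

\subsubsection{The rates of an individual real}
Every failure of entailment has a simple witness. Let $\ell(n)=\lfloor\log n\rfloor$ for $n\geq1$, and $\ell(0)=0$.

\begin{thm}[Enumerable witnesses]\label{witness}
If the orders $f_1,\dots,f_k$ do not entail the order $h$, then there is a left-c.e.\ real in $\bigcap_i\Sc(f_i)-\Sc(h)$ and a c.e.\ set in $\bigcap_i\Sc(f_i\circ\ell)-\Sc(h\circ\ell)$.
\end{thm}

The \emph{spectrum} of $X$ is the set of orders $f$ such that $X\in\Sc(f)$. Finite entailment, which Lemma \ref{criterion} reduces to a property of finite trees, is the only constraint on spectra.

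\begin{thm}[Spectra]\label{spectra}
The following are equivalent for a set $\mathcal F$ of orders:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $\mathcal F$ is the spectrum of a real;
\item $\mathcal F$ is nonempty and contains every order entailed by finitely many of its members.
\end{enumerate}
\end{thm}

\begin{coro}\label{minimal}
There is a real whose spectrum has infinitely many pairwise incomparable minimal members with respect to $\lep$.
\end{coro}

\section{Compressibility in terms of finite trees}
\subsection{Flows and costs}
Let $\lambda$ be the empty string. A \emph{tree} is a set of binary strings which is closed under prefixes, and $T_\sigma=\{\tau\mid\sigma\tau\in T\}$. We write $\lceil x\rceil_t$ and $\lfloor x\rfloor_t$ for $x$ rounded up and down to a multiple of $2^{-t}$.

Given an order $f$, an \emph{$f$-flow from level $n$} is a function $\mu$ on strings such that
\[
\mu(\sigma)\in2^{-f(n+|\sigma|)}\Nat\qquad\text{and}\qquad\mu(\sigma)\geq\mu(\sigma0)+\mu(\sigma1).
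\]
If no level is mentioned, then $n=0$. The \emph{cost} $c^f_n(T)$ of a finite tree $T$ is the least value of $\mu(\lambda)$ among such flows that are positive on $T$. We have $c^f_n(\emptyset)=0$, $c_n^f(\{\lambda\})=2^{-f(n)}$, and otherwise
\begin{equation}\label{rec}
c^f_n(T)=\big\lceil c^f_{n+1}(T_0)+c^f_{n+1}(T_1)\big\rceil_{f(n)}.
\end{equation}
Indeed, by induction from the leaves, the pointwise least flow which is positive on $T$ is the function $\sigma\mapsto c^f_{n+|\sigma|}(T_\sigma)$ given by this recursion. So costs are computable and monotone in $T$. They are subadditive under unions, as sums of flows are flows. A single path costs $2^{-f(n)}$, so prolonging a leaf by a path does not change the cost of a tree.

An \emph{allocation} for $\mu$ assigns to each $\sigma$ a set $P_\sigma$ of measure $\mu(\sigma)$, which is a union of half-open dyadic intervals of length $2^{-f(n+|\sigma|)}$. We require that $P_\lambda=[0,\mu(\lambda))$, and that $P_{\sigma0},P_{\sigma1}$ are disjoint subsets of $P_\sigma$. Allocations can be built greedily by induction on $|\sigma|$, because $P_\sigma$ is a union of intervals of the length used for its two children. For the same reason, if $\mu$ is increased to another flow, an existing allocation can be enlarged to an allocation for the new flow.

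Given a machine $\Phi$, let $\mu^f_\Phi(\sigma)$ be the measure of the oracles $Y$ such that, on each input $t\leq|\sigma|$, the machine outputs $\sigma\restr_t$ after querying only $Y\restr_{f(t)}$. This is an $f$-flow bounded by 1. The strings where it is positive form a c.e.\ tree $T(\Phi,f)$.

\begin{lem}\label{trees}
Let $f$ be an order. Then $X\in\Sc(f)$ if and only if $X$ is a path through a c.e.\ tree such that $c^f_0$ is bounded on its finite subtrees.
\end{lem}
\begin{proof}
If $\Phi$ witnesses $X\in\Sc(f)$, use $T(\Phi,f)$. Conversely, suppose that the costs are bounded by $2^c$. As the tree is enumerated, the least flows on its finite parts increase, and we maintain an allocation for them inside $[0,2^c)$. The intervals used at length $n$ are named by strings of length $f(n)+c$, so that inclusion corresponds to extension. By K\"onig's lemma there is $Y$ such that $Y\restr_{f(n)+c}$ names an interval of $P_{X\restr_n}$ for each $n$. We compute $X\restr_n$ by waiting until this interval is allocated to a string of length $n$. So $X\in\Sc(f+c)=\Sc(f)$.
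\end{proof}

\subsection{A criterion for entailment and the proof of Theorem \ref{witness}}
Fix orders $f_1,\dots,f_k,h$. For $x\in[0,\infty)^k$ let
\[
V_n(x)=\sup\big\{c^h_n(T)\ \big|\ T\text{ is a finite tree and }c_n^{f_i}(T)\leq x_i\text{ for all }i\big\},
\]
and let $u_n=(2^{-f_1(n)},\dots,2^{-f_k(n)})$.

\begin{lem}\label{criterion}
The following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $f_1,\dots,f_k$ entail $h$;
\item $V_n(x)$ is finite for all $n,x$;
\item $V_n(u_n)$ is finite for some $n$.
\end{enumerate}
\end{lem}

\paragraph{Proof that (c) implies (b).}
If $c^f_n(T)=a\cdot2^{-f(n)}$, then $T$ is a union of $a$ trees of cost $2^{-f(n)}$. To see this, take an allocation for the least flow on $T$. For each of the $a$ intervals $I$ of $P_\lambda$, the measure of $P_\sigma\cap I$ defines a flow, and the supports of these flows cover $T$.

Apply this to each $f_i$ and intersect the pieces. By subadditivity of $c^h_n$ we get
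\[
V_n(x)\leq V_n(u_n)\cdot\prod_ix_i2^{f_i(n)}.
\]
So $V_n$ is finite everywhere, for the $n$ given by (c). For $x\in\Nat^k$ and every $t$, the recursion \eqref{rec} gives $V_{t+1}(x)\leq V_t(x)\leq2V_{t+1}(x)+1$. Since each $V_t$ is monotone, (b) follows.

\paragraph{Proof that (b) implies (a).}
Given $X\in\bigcap_i\Sc(f_i)$, intersect the $k$ trees provided by Lemma \ref{trees}. By (b), the cost $c_0^h$ is bounded on the finite subtrees of the intersection. So $X\in\Sc(h)$ by the same lemma.

\paragraph{Proof that $\neg$(c) implies $\neg$(a).}
For each $n$ we can find, by a search which is uniform in $n$ and in programs for the orders, a finite tree $R^n$ with $c_n^{f_i}(R^n)=2^{-f_i(n)}$ for all $i$ and $c^h_n(R^n)>1$. By prolonging leaves we arrange that they all have the same positive length. These \emph{test trees} have two properties.
\begin{enumerate}[\hspace{0.5cm}(T1)]
\item For each $i$, each leaf $\rho$ has a code of length $f_i(n+|\rho|)-f_i(n)$ whose first $f_i(n+t)-f_i(n)$ bits effectively determine $\rho\restr_t$, for each $t\leq|\rho|$.
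\item For each machine $\Phi$ and each $\sigma$ of length $n$, there is a leaf $\rho$ with $\sigma\rho\notin T(\Phi,h)$.
\end{enumerate}
For (T1), take an allocation for the least $f_i$-flow on $R^n$, and name an interval of $P_\rho$ by its position in $[0,2^{-f_i(n)})$. If (T2) failed, then $\tau\mapsto\mu^h_\Phi(\sigma\tau)$ would be an $h$-flow from level $n$ showing that $c_n^h(R^n)\leq1$.

Let $n_0=0$, and obtain $n_{s+1}$ by adding to $n_s$ the length of the leaves of $R^{n_s}$. Let $(\Phi_s)$ be an effective list of all machines. Let $\mathcal P$ consist of the reals $X=\rho_0\rho_1\cdots$ such that, for all $s$, the string $\rho_s$ is a leaf of $R^{n_s}$ and $X\restr_{n_{s+1}}\notin T(\Phi_s,h)$. This is a $\Pi^0_1$ class disjoint from $\Sc(h)$, and it is nonempty by (T2). Concatenating the codes from (T1) shows that $\mathcal P\subseteq\Sc(f_i)$ for each $i$. This completes the proof of the lemma.\qed

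For Theorem \ref{witness}, let $X$ be the leftmost member of $\mathcal P$, which is left-c.e. Number the strings from 0, first by length and then lexicographically. Let $W$ be the c.e.\ set of the numbers of the strings $\tau$ which lie strictly to the left of $X\restr_{|\tau|}$. Then $W\restr_n$ is uniformly computable from $n$ and $X\restr_{\ell(n)}$. Conversely, $X\restr_t$ is uniformly computable from $W\restr_n$ for $n=2^{t+1}-1$, and here $\ell(n)=t$. So for every order $f$ we have $X\in\Sc(f)$ if and only if $W\in\Sc(f\circ\ell)$, and the theorem follows.

\subsection{Proof of Theorem \ref{spectra}}
Clearly (a) implies (b). Assume (b). If $\mathcal F$ contains all orders, it is the spectrum of a computable real. Otherwise let $f_1,f_2,\dots$ list $\mathcal F$, and let $(h_s,\Phi_s)$, $s\geq1$, list all pairs of an order outside $\mathcal F$ and a machine. These lists need not be effective, so we write the required information about them into the oracles.

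We build $X$ and oracles $Y_i$ by finite extensions. At the start of stage $s$ we have defined $X\restr_{n_s}$, where $n_1=0$, and $Y_i\restr_{f_i(n_s)}$ for $i<s$. Let $Y_s$ begin with $f_s(n_s)$ zeros. Let $e$ be a number which codes a list of programs for $f_1,\dots,f_s,h_s$, and let $a$ be least such that $f_i(a)>f_i(n_s)+e$ for all $i\leq s$. Extend $X$ with zeros to length $a$. For each $i\leq s$, extend $Y_i$ with $1^e0$ and then with zeros to length $f_i(a)$.

By (b), the orders $f_1,\dots,f_s$ do not entail $h_s$. So the test tree $R^a$ for these orders exists, and it can be computed from $e$ and $a$. By (T2), append a leaf of $R^a$ to $X$ so that the resulting string $X\restr_{n_{s+1}}$ is not in $T(\Phi_s,h_s)$. For each $i\leq s$, append to $Y_i$ the code of this leaf given by (T1). This completes stage $s$.

The construction ensures that $X\notin\Sc(h)$ for each order $h\notin\mathcal F$. It remains to compute $X\restr_n$ from $Y_i\restr_{f_i(n)}$. The machine stores $X\restr_{n_i}$. Suppose that it has recovered $X\restr_{n_s}$ for some $s\geq i$ with $n_s<n$, and let $e,a$ be the parameters of stage $s$. If $Y_i\restr_{f_i(n)}$ has no zero after its first $f_i(n_s)$ bits, then $n<a$ and the remaining bits of $X\restr_n$ are zeros. Otherwise the machine reads $e$ and computes $a$, $R^a$ and $n_{s+1}$. By (T1) it then recovers $X$ up to length $\min(n,n_{s+1})$, and repeats if necessary. Hence $X\in\Sc(f_i)$ for all $i$, and the spectrum of $X$ is $\mathcal F$.

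\section{The impossibility of merging without overhead}
Rather than constructing trees of large cost, we assume that the values $V_n$ are finite and study their response to a small perturbation of one coordinate. A gain is rounded up to a whole unit of $h$-cost, while the loss from the opposite perturbation is small.

\subsection{Normalized values}\label{secnorm}
Suppose that $f_1,\dots,f_k$ entail $h$, so that the $V_n$ are finite by Lemma \ref{criterion}. Let $m=\min_if_i$ and $p=m^*$, and define
\[
v_n(x)=2^{p(n)}\,V_n(2^{-p(n)}x),\qquad w_n=2^{p(n)-h(n)}.
\]
Say that $x$ is \emph{admissible at $n$} if each $x_i$ is a multiple of $2^{p(n)-f_i(n)}$. Vectors in $\Nat^k$ are admissible at every level. Let $\one=(1,\dots,1)$ and let $e_i$ be the $i$th unit vector. Rising and flat steps are those of $p$. We have the following properties.
\begin{enumerate}[\hspace{0.5cm}(V1)]
\item The function $v_n$ is monotone, its values are multiples of $w_n$, and $v_n(\one)\geq w_n$.
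\item Suppose that $x$ is admissible at $n$. If the step from $n$ is rising and $y+z\leq2x$, then $v_{n+1}(y)+v_{n+1}(z)\leq2v_n(x)$. If it is flat and $y+z\leq x$, then $v_{n+1}(y)+v_{n+1}(z)\leq v_n(x)$.
\item If $x\in\Nat^k$, then $v_n(x)$ is non-increasing in $n$.
\end{enumerate}
Property (V1) is immediate from the definitions. For (V2), take optimal trees for $y$ and $z$ at level $n+1$ and, unless both are empty, join them under a new root. The sum of their $f_i$-costs is at most $2^{-p(n)}x_i$, which is a multiple of $2^{-f_i(n)}$. So this bound survives the rounding in \eqref{rec}, while the $h$-cost of the new tree is at least the sum of the two $h$-costs. Property (V3) follows from (V2), with $y=z=x$ at rising steps and $y=x$, $z=0$ at flat steps.

In particular $w_n\leq v_0(\one)$ for all $n$. Hence
\begin{equation}\label{necessary}
\text{if $f_1,\dots,f_k$ entail $h$, then $(\min\nolimits_if_i)^*\lep h$.}
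\end{equation}

\begin{lem}[Interpolation]\label{interp}
Let $x$ be a vector of positive integers. Let $\delta=2^{-t}$, where $t$ is an integer with $0\leq t\leq f_i(n)-p(n)$. If $N\geq n$ and $p(N)\geq p(n)+t$, then for each choice of sign
\[
v_n(x\pm\delta e_i)\geq(1-\delta)\,v_N(x)+\delta\,v_N(x\pm e_i).
\]
\end{lem}
\begin{proof}
We use induction on $N-n$. The case $t=0$ is (V3). If $t>0$ then $N>n$, and $x\pm\delta e_i$ is admissible at $n$. At a flat step, (V2) gives $v_n(x\pm\delta e_i)\geq v_{n+1}(x\pm\delta e_i)$, and the induction hypothesis applies at $n+1$ with the same $t$. At a rising step, (V2) gives
\[
v_n(x\pm\delta e_i)\geq\tfrac12v_{n+1}(x)+\tfrac12v_{n+1}(x\pm2\delta e_i).
\]
Now apply (V3) to the first term, and the induction hypothesis with $t-1$ to the second.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
We only need to show that (a) implies (b). Assume (a) and fix $c\in\Nat$ such that $h(n)\leq p(n)+c$ for infinitely many $n$.

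For $x\in\Nat^k$, the sequence $v_n(x)$ is non-increasing and infinitely many of its terms lie in $2^{-c}\Nat$. So it is eventually constant, with a final value $v(x)$. Moreover $v(\one)\geq2^{-c}$. There are infinitely many flat steps because $m$ is nontrivial, and (V2) at such a step gives $v(2x)\geq2v(x)$. There are also infinitely many rising steps, where (V2) with $y=2x$ and $z=0$ gives the opposite inequality. Hence
\[
v(2x)=2v(x)\qquad\text{for all }x\in\Nat^k.
\]
In particular $v(2\cdot\one)>v(\one)$. By raising the coordinates one at a time, we find $x\in\{1,2\}^k$ and $i$ such that $v(x+e_i)>v(x)$. Let $A=v(x)$. We show that $f_i\lep h$.

Let $n$ be so large that the values at $x$ and $2x$ are final from level $n-1$ on. Let $\delta=2^{p(n)-f_i(n)}$. Apply (V2) to the step from $n-1$, starting from $x$ if it is rising and from $2x$ if it is flat. In both cases
\[
v_n(x+\delta e_i)+v_n(x-\delta e_i)\leq2A.
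\]
On the other hand, Lemma \ref{interp} with large $N$ gives
\[
v_n(x+\delta e_i)>A\qquad\text{and}\qquad v_n(x-\delta e_i)\geq(1-\delta)A.
\]
Both $v_n(x+\delta e_i)$ and $A=v_n(x)$ are multiples of $w_n$, so in fact $v_n(x+\delta e_i)\geq A+w_n$. Combining these inequalities we get $w_n\leq\delta A$, that is, $2^{f_i(n)-h(n)}\leq A$. This holds for all large $n$, which proves (b).

\subsection{Proof of Corollaries \ref{rigid}, \ref{noQ} and \ref{minimal}}
For Corollary \ref{rigid}, let $m=\min_if_i$. By \eqref{necessary} we have $m^*\lep h$, so $m$ is nontrivial. Since $h$ entails each $f_i$, the same fact gives $h^*\lep m$ and hence $h^*\lep m^*$. As $h$ agrees with $h^*$ infinitely often, Theorem \ref{main} applies, and $f_i\lep h$ for some $i$. Then $f_i$ is nontrivial and $\Sc(f_i)=\Sc(h)$. The same argument with $k=1$, and with $f_i,h$ interchanged, gives $h\lep f_i$.

For the other two corollaries, fix a nontrivial order $h$ and a computable sequence $0=b_0<b_1<\cdots$ with $h(b_{s+1})\geq h(b_s+1)+s$. Given a computable set $E$, let $h_E$ be the order which has the constant value $h(b_{s+1})$ on $(b_s,b_{s+1}]$ for each $s\in E$, and agrees with $h$ elsewhere. Then $h_E\geq h$, with equality at every $b_s$. If $E,E'$ are infinite and disjoint, then $h_E,h_{E'}$ are $\lep$-incomparable and their minimum is $h$.

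By Theorems \ref{main} and \ref{witness}, for such $E,E'$ there is a left-c.e.\ real $X$ which is in $\Sc(h_E)\cap\Sc(h_{E'})$ but not in $\Sc(h)$. Up to a constant, $Q(X\restr_n)$ is bounded by both $h_E$ and $h_{E'}$, and so by $h$. This proves Corollary \ref{noQ}.

For Corollary \ref{minimal}, take $h(n)=\lfloor n/2\rfloor$ and $f_i=h_{E_i}$, where $E_1,E_2,\dots$ are pairwise disjoint infinite computable sets. By Theorem \ref{spectra}, the orders entailed by finitely many $f_i$ form a spectrum. Suppose that $g$ is in this spectrum and $g\lep f_i$. Say that $f_1,\dots,f_k$ entail $g$, and let $m$ be their minimum. Then $m$ is nontrivial, $m^*\geq h$, and $g-h$ is bounded above on the numbers $b_s$. By Theorem \ref{main} we have $f_j\lep g\lep f_i$ for some $j$. So $j=i$ and $g=^+f_i$. Hence every $f_i$ is minimal.

\subsection{Proof of Proposition \ref{explicit}}
Let $l_j=2^j$ and $n_j=l_1+\dots+l_j$. For $n\geq1$ let $f(n)=l_j$, where $j$ is the least odd number with $n\leq n_j$. Define $g$ in the same way with even numbers, and let $m=\min(f,g)$. Note that $m(n_j)=l_j$.

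The numbers in $(0,1)$ with the same $j$th block as $\xi$ form an interval $I_j(\xi)$. Unless it is truncated at 1, its length is $2^{-l_j}$ for odd $j$ and $\sqrt2\cdot2^{-l_j}$ for even $j$. The probability that $I_{j+1}(\xi)\not\subseteq I_j(\xi)$ is $O(2^{l_j-l_{j+1}})$, so almost surely these intervals are eventually nested. In this case each block effectively determines the preceding ones, apart from finitely many which can be stored in the machine. So the oracles $\xi$ and $\xi/\sqrt2$ show that $X_\xi\in\Sc(f)\cap\Sc(g)$.

Let $P(\sigma)$ be the probability that $X_\xi$ extends $\sigma$. Almost surely $\xi$ is interior to each of its intervals, so $P(X_\xi\restr_{n_j})$ is the length of $I_j(\xi)$ for all large $j$. For each machine $\Phi$, the ratios $\mu^m_\Phi(X_\xi\restr_{n_j})/P(X_\xi\restr_{n_j})$ form a nonnegative supermartingale, so almost surely they have a finite limit. Suppose that $X_\xi$ is a path through $T(\Phi,m)$. Then the ratios are positive integers for large odd $j$, and positive integer multiples of $1/\sqrt2$ for large even $j$. As $\sqrt2$ is irrational, they cannot have a finite limit. Since there are countably many machines, almost surely $X_\xi\notin\Sc(m)$.

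\section{Optimal overheads for merging}
In this section $f,g$ are Lipschitz orders, $m=\min(f,g)$, the function $r$ is computable and non-decreasing with $r(0)=0$, and $h=m+r\circ m$.

\subsection{The upper bound}\label{secupper}
The following lemma gives (b)$\to$(a) in Theorems \ref{logthm} and \ref{seriesthm}.

\begin{lem}\label{upper}
Let $D=\{m(n)\mid f(n)\neq g(n)\}$. If $\sum_{j\in D}2^{-r(j)}$ is finite, then $f,g$ entail $h$.
\end{lem}
\begin{proof}
Let $T$ be a nonempty finite tree of height $N$ with $c_0^f(T),c_0^g(T)\leq1$. Let $\mu$ be the sum of the least $f$-flow and the least $g$-flow on $T$. Then $\mu(\lambda)\leq2$, and $\mu(\sigma)\geq2^{-m(|\sigma|)}$ on $T$. Let $M_j=1$ for $j>m(N)$, and for the remaining $j$ let
\[
M_j=\begin{cases}\lceil M_{j+1}\rceil_{r(j)}+2^{-r(j)}&\text{if }j\in D;\\ \lceil M_{j+1}\rceil_{r(j)}&\text{otherwise.}\end{cases}
\]
The rounding has an effect only if $r(j)<r(j+1)$, and then it adds less than $2^{-r(j)}$. So $M_0\leq3+\sum_{j\in D}2^{-r(j)}$.

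For $\sigma$ of length $n$ and $j=m(n)$, let $\nu(\sigma)=\lfloor M_j\,\mu(\sigma)\rfloor_{h(n)}$. Then $\nu$ is positive on $T$ and zero elsewhere. We check the flow inequality at $\sigma\in T$. If $m(n+1)=j$, it follows from the superadditivity of rounding down. Otherwise it suffices to show that $\nu(\sigma)\geq M_{j+1}\mu(\sigma)$. If $j\notin D$, then $\mu(\sigma)$ is a multiple of $2^{-j}$ and $M_j$ is a multiple of $2^{-r(j)}$, so $\nu(\sigma)=M_j\mu(\sigma)$. If $j\in D$, the rounding loses less than $2^{-h(n)}\leq2^{-r(j)}\mu(\sigma)\leq(M_j-M_{j+1})\mu(\sigma)$.

Hence $c_0^h(T)\leq2M_0$, which is bounded independently of $T$. So $V_0(u_0)$ is finite and Lemma \ref{criterion} applies.
\end{proof}

This lemma also shows that our hypotheses are needed. A \emph{bump} of size $H$ at $j$ modifies $\lfloor n/2\rfloor$ so that, from $n=2j$ on, it rises for $2H$ steps and is then flat for $2H$ steps. Define $f,g$ by giving them bumps alternately at $j_s=2^{2^{2^s}}$, $s\geq1$. The $s$th bump has height $H$ and contributes to $D$ only numbers in $[j_s,j_s+2H]$.
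\begin{itemize}
\item Let $r(j)=\lfloor\log\log(j+2)\rfloor$ and $H=2r(j_s)$. Then $f,g$ entail $h$, although neither $f\lep h$ nor $g\lep h$. So Theorem \ref{main} fails without its hypothesis on $h$.
\item Let $r(j)=\lfloor\log(j+1)\rfloor+\lfloor\log\log(j+2)\rfloor$ and $H=j_s$. Then $f,g$ entail $h$, although $\sum_j2^{-r(j)}=\infty$. So Theorem \ref{seriesthm} fails under the weaker hypothesis of Theorem \ref{logthm}.
\end{itemize}

\subsection{Two estimates for the lower bound}
Assume that $f,g$ entail $h$. We use the notation of Section \ref{secnorm} with $f_1=f$ and $f_2=g$. Here $p=m$, and $w_n=2^{-r(m(n))}$ is non-increasing. Let
\[
A_n=v_n(1,1),\qquad C=A_0,\qquad d=f-m.
\]
The sequence $(A_n)$ is positive and non-increasing. Our first estimate says that if it decreases slowly after a level where $g$ is well above $f$, then a huge second coordinate adds little value. The second says that a huge second coordinate adds a great deal of value if $f$ later rises well above $g$.

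\begin{lem}\label{betting}
Let $0<\epsilon\leq1$ and $\eta=\epsilon/200$. Suppose that $j=m(a)\geq2/\eta$, that $g(a)\geq(1+\epsilon)j$ and that $m(b)\geq2j$. Let $\Delta=A_a-A_b+C\cdot2^{-\eta j}$. If
\[
\Delta\leq\eta\cdot m(n)\cdot w_n\qquad\text{for all }n\in[a,b],
\]
then $v_b(1,2^{m(b)/10})\leq2C$.
\end{lem}
\begin{proof}
Let $n_0$ be least with $m(n_0)=j+1$, so that $a<n_0\leq b$. Let $t=\lceil\eta j\rceil$ and $\delta=2^{-t}$. Then $t\leq\epsilon j-1\leq g(n_0)-m(n_0)$ and $m(n_0)+t\leq m(b)$. So Lemma \ref{interp} gives $v_{n_0}(1,1-\delta)\geq(1-\delta)A_b$. By (V2) at the rising step into $n_0$,
\begin{equation}\label{start}
v_{n_0}(1,1+\delta)\leq2A_a-(1-\delta)A_b\leq\min(A_b+2\Delta,\,2C).
\end{equation}

Let $\gamma_n=2^{m(n)-g(n)}$. For $n\in[n_0,b]$ we define a nonnegative multiple $z_n$ of $\gamma_n$, so that $(1,1+z_n)$ is admissible at $n$, and we let $q_n=v_n(1,1+z_n)$. Start with $z_{n_0}=\delta$. At a flat step let $z_{n+1}=z_n$, noting that $\gamma_n$ is then a multiple of $\gamma_{n+1}$. At a rising step, round $3z_n/2$ and $z_n/2$ down to multiples $z^+$ and $z^-$ of $\gamma_{n+1}$. By (V1) and (V2), the values $q^\pm=v_{n+1}(1,1+z^\pm)$ satisfy $q^-\leq q^+$ and $q^-+q^+\leq2q_n$.
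\begin{itemize}
\item If $q^-=q^+$, let $z_{n+1}=z^+$ and call the step \emph{good}.
\item Otherwise let $z_{n+1}=z^-$ and call the step \emph{bad}. Here $q^+-q^-\geq w_{n+1}$, so $q_{n+1}\leq q_n-w_{n+1}/2$.
\end{itemize}
The sequence $(q_n)$ is non-increasing, and $q_n\geq A_n\geq A_b$. By \eqref{start} its total decrease is at most $2\Delta$. So the number $\beta_n$ of bad steps between $n_0$ and $n$ satisfies
\begin{equation}\label{bad}
\beta_n\leq4\Delta/w_n\leq4\eta\,m(n).
\end{equation}

We show by induction on $n\in[n_0,b]$ that
\begin{equation}\label{growth}
\log z_n\geq-t+\tfrac13\big(m(n)-j-1-\beta_n\big)-2\beta_n.
\end{equation}
This holds at $n_0$. Suppose that it holds at $n$. By \eqref{bad} and $\eta j\geq2$ we get
\begin{equation}\label{growth2}
\log z_n\geq\tfrac13\big(m(n)-j\big)-11\eta\,m(n).
\end{equation}
Since $g(n)\geq(1+\epsilon)j$, we have $g(n)-j\geq\epsilon\,g(n)/2\geq\epsilon\,m(n)/2$. Therefore
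\[
\log(z_n/\gamma_n)\geq\tfrac13\big(g(n)-j\big)-11\eta\,m(n)\geq\big(\tfrac\epsilon6-11\eta\big)\,m(n)\geq\tfrac{\epsilon j}{10}\geq5.
\]
As $\gamma_{n+1}\leq2\gamma_n$, the rounding at the next step loses at most $z_n/16$. So a good step multiplies $z_n$ by at least $23/16>2^{1/3}$, a bad step multiplies it by at least $7/16>2^{-2}$, and a flat step leaves it unchanged. This gives \eqref{growth} at $n+1$.

Finally, \eqref{growth2} at $n=b$ gives $\log z_b\geq(\frac16-11\eta)\,m(b)\geq m(b)/10$. By monotonicity and \eqref{start} we have $v_b(1,2^{m(b)/10})\leq q_b\leq2C$.
\end{proof}

\begin{lem}\label{cash}
If $b\leq N$ and $t\in\Nat$, then $\log v_b(1,2^t)\geq\min\big(d(N)-d(b),\,t\big)-r(m(N))$.
\end{lem}
\begin{proof}
For $n\in[b,N]$ let $\theta(n)=\min\big(f(n)-f(b),\ g(n)-m(b)+t\big)$. Then $\theta(b)=0$ and the increments of $\theta$ are 0 or 1. Let $T$ be a tree of height $N-b$ in which each node of length $n-b$, for $n<N$, has $2^{\theta(n+1)-\theta(n)}$ children.

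Giving each node of length $n-b$ the value $2^{-f(b)-\theta(n)}$ defines an $f$-flow from level $b$. Giving it the value $2^{t-m(b)-\theta(n)}$ defines a $g$-flow from level $b$. So $c_b^f(T)\leq2^{-m(b)}$ and $c^g_b(T)\leq2^{t-m(b)}$. Since $T$ has $2^{\theta(N)}$ leaves, $c^h_b(T)\geq2^{\theta(N)-h(N)}$. Hence
\[
\log v_b(1,2^t)\geq m(b)+\theta(N)-h(N)=\min\big(d(N)-d(b),\ g(N)-m(N)+t\big)-r(m(N)),
\]
and the lemma follows because $g\geq m$.
\end{proof}

Combining the two lemmas, whenever $a,b$ satisfy the hypotheses of Lemma \ref{betting} and $N\geq b$, we have
\begin{equation}\label{key}
\min\big(d(N)-d(b),\ \lfloor m(b)/10\rfloor\big)\leq r(m(N))+\log(2C).
\end{equation}

\subsection{Proof of Theorem \ref{logthm}}
It remains to show $\neg$(b)$\to\neg$(a), and it suffices to do so for $\alpha=1$. Let $r(j)=\lfloor\log(j+1)\rfloor$, and suppose for a contradiction that $f,g$ entail $h$. Fix $\epsilon\in(0,1]$ such that each of $g(n)\geq(1+\epsilon)m(n)$ and $f(n)\geq(1+\epsilon)m(n)$ holds infinitely often. Let $\eta=\epsilon/200$.

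Note that $m(n)w_n\geq1/2$ whenever $m(n)\geq1$. Since $(A_n)$ converges, we can choose $a$ such that $m(a)\geq2/\eta$, $g(a)\geq(1+\epsilon)m(a)$ and
\[
A_a-\lim_nA_n+C\cdot2^{-\eta m(a)}\leq\eta/2.
\]
Then the hypotheses of Lemma \ref{betting} hold for all large $b$. If $N\geq b$ and $m(N)\leq2m(b)$, the right-hand side of \eqref{key} is $O(\log m(b))$. For large $b$ this is less than $\lfloor m(b)/10\rfloor$, so
\[
d(N)\leq d(b)+O(\log m(b)).
\]
Applying this successively at the levels $b$ where $m$ first reaches a power of 2, we get $d(N)=O(\log^2m(N))$. This contradicts the fact that $d(N)\geq\epsilon\,m(N)$ for infinitely many $N$.

\subsection{Proof of Theorem \ref{seriesthm}}
Again it remains to show $\neg$(b)$\to\neg$(a). Suppose for a contradiction that $\sum_j2^{-r(j)}=\infty$ and that $f,g$ entail $h$. Let $\epsilon\leq1$ and $L$ witness that $f,g$ cross at every scale, and let $\eta=\epsilon/200$. Let $n_s$ be least with $m(n_s)=L^s$, and define
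\[
W_s=L^s\cdot2^{-r(L^{s+5})},\qquad E_s=A_{n_s}-A_{n_{s+4}}+C\cdot2^{-\eta L^s}+L^{-s}.
\]
Since $r$ is non-decreasing, $\sum_sW_s=\infty$ by Cauchy condensation. On the other hand $\sum_sE_s<\infty$, as the differences telescope. So $E_s\leq\eta W_s$ for infinitely many $s$.

Given a large such $s$, use the crossing property to choose $a<b<N$ with
\begin{align*}
m(a)&\in[L^s,L^{s+1}],& g(a)&\geq(1+\epsilon)m(a);\\
m(b)&\in[L^{s+2},L^{s+3}],& d(b)&=0;\\
m(N)&\in[L^{s+4},L^{s+5}],& d(N)&\geq\epsilon\,m(N).
\end{align*}
Then $n_s\leq a<b\leq n_{s+4}$ and $m(b)\geq2m(a)$. For each $n\in[a,b]$, the quantity $\Delta$ of Lemma \ref{betting} satisfies $\Delta\leq E_s\leq\eta W_s\leq\eta\,m(n)w_n$. So \eqref{key} holds. Moreover $L^{-s}\leq E_s\leq W_s$, which gives $r(m(N))\leq r(L^{s+5})\leq2s\log L$. Hence
\[
\min\big(\epsilon L^s,\ \lfloor L^s/10\rfloor\big)\leq2s\log L+\log(2C).
\]
This is false for large $s$, which completes the proof.

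\end{document}
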